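# The Optimal Information-Gain Exponent for Gaussian Process Bandits under Stationary Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Gaussian process bandits in which each action has a fixed reward distribution with a bounded $(1+\epsilon)$-th moment. For general kernels, the best known regret is $\widetilde O\big(\gamma_T^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}\big)$, where $\gamma_T$ is the maximum information gain. We show that this exponent of $\gamma_T$ is suboptimal for every $\epsilon<1$, and that the optimal exponent is

$$\alpha(\epsilon)=\frac{\max\{1+2\epsilon,\;4\epsilon\}}{2(1+\epsilon)}.$$

Our algorithm has regret $\widetilde O\big((1\vee\gamma_T)^{\alpha(\epsilon)}T^{\frac1{1+\epsilon}}\big)$ for every continuous kernel on a compact domain. It tilts its sampling distribution until the bias caused by clipping rewards is almost uncorrelated with the features. A new lower bound matches this rate for $\epsilon\le1/2$, and a known one matches it for $\epsilon\ge1/2$. In particular, the minimax regret of $d$-dimensional heavy-tailed linear bandits is $\widetilde\Theta\big(d^{\alpha(\epsilon)}T^{\frac1{1+\epsilon}}\big)$. The rate conjectured by Tajdini, Scarlett and Jamieson is therefore correct exactly when $\epsilon\ge1/2$.

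## 1 Introduction

In a Gaussian process (GP) bandit, a learner repeatedly queries an unknown function from a reproducing kernel Hilbert space (RKHS). Regret bounds for general kernels depend on the horizon $T$ and the maximum information gain $\gamma_T$ (Srinivas et al., 2010). If rewards have only a $(1+\epsilon)$-th moment, the best possible power of $T$ is $1/(1+\epsilon)$ (Bubeck et al., 2013). The best power of $\gamma_T$ has been unknown, even for the linear kernel, where $\gamma_T$ is essentially the dimension $d$.

Tajdini et al. (2025) obtained the power $\frac{1+3\epsilon}{2(1+\epsilon)}$ for linear bandits. Anonymous (2027) extended it to all kernels with HT-ChainPE, which combines D-optimal design and chaining. Tajdini et al. also proved a lower bound with power $\frac{2\epsilon}{1+\epsilon}$ and conjectured that it is tight.

The known upper bound has a simple explanation. Let $q=(1+\epsilon)/\epsilon$. Clipping the rewards so that the bias is at most $\eta$ leaves variance $\eta^{2-q}$. Regression can amplify a bounded bias by $\sqrt d$, so accuracy $\Delta$ appears to require $\eta=\Delta/\sqrt d$. Uniform estimation then costs $d\eta^{-q}$ samples. This leads to the question:

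*Must every sample be clipped this conservatively, and if not, what is the optimal exponent of $\gamma_T$?*

Our contributions are the following.

- We give an algorithm, HT-TiltPE, that attains the exponent $\alpha(\epsilon)$ for every kernel, with no discretization assumption (Theorem 9). It uses a few conservatively clipped samples to find designs on which aggressive clipping is harmless. The cost $d\eta^{-q}$ falls to $\max\{d^{1/2},d^{2-q/2}\}\eta^{-q}$, up to logarithms.
- We prove a lower bound with exponent $\frac{1+2\epsilon}{2(1+\epsilon)}$ (Theorem 10). With the bound of Tajdini et al., it shows that $\alpha(\epsilon)$ is optimal for all $\epsilon\in(0,1]$ (Corollary 11).

**Table 1.** Exponent of $\gamma_T$ or $d$ multiplying $T^{1/(1+\epsilon)}$.

| Work | Upper bound | Lower bound |
|---|---|---|
| Shao et al. (2018); Chowdhury & Gopalan (2019) | $1$ | |
| Tajdini et al. (2025), linear kernel | $\frac{1+3\epsilon}{2(1+\epsilon)}$ | $\frac{4\epsilon}{2(1+\epsilon)}$ |
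| Anonymous (2027), all kernels | $\frac{1+3\epsilon}{2(1+\epsilon)}$ | |
| This paper, all kernels | $\frac{\max\{1+2\epsilon,4\epsilon\}}{2(1+\epsilon)}$ | $\frac{1+2\epsilon}{2(1+\epsilon)}$ |

## 2 Related Work

The closest papers are Tajdini et al. (2025) and Anonymous (2027). From the latter we take the combination of phased elimination, a log-determinant design criterion and a chain of nets. Bartl & Mendelson (2025) also chain robust mean estimates. The amplification of bias by $\sqrt d$ is the subject of Lattimore et al. (2020). Under Gaussian noise, Maiti et al. (2026) show that adaptive designs help on particular action sets. Here adaptivity improves the worst-case bound.

Our tilting process is a controlled version of the linear-tilt localizations of Eldan (2013) and Chen & Eldan (2022). Its potential argument resembles the biasing attacks of Etesami et al. (2020). The polynomial filter in Lemma 13 comes from Pisier's proof of his K-convexity bound (Pisier, 1989).

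The lower bound uses a spike channel in the style of Bubeck et al. (2013) and Anonymous (2027), together with soft covering (Wyner, 1975). It exhibits a burn-in effect similar to that of ridge bandits (Rajaraman et al., 2024).

## 3 Problem Formulation

Let $k$ be a continuous kernel on a compact metric space $\mathcal X$. In round $t$ the learner queries $x_t$ and observes $y_t$. Its regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$. The maximum information gain is $\gamma_T=\max_{x_1,\dots,x_T}\frac12\log\det(I+[k(x_i,x_j)]_{i,j})$. We write $p=1+\epsilon\in(1,2]$ and $q=p/\epsilon\ge2$.

**Assumption 1 (RKHS regularity).** $\|f\|_{\mathcal H_k}\le B$, and $k(x,x)\le1$ for all $x$.

**Assumption 2 (Stationary heavy-tailed rewards).** Given the past and $x_t=x$, the reward has an unknown law $P_x$ with mean $f(x)$ and $\int|y|^p\,dP_x\le\bar v$. The bound $\bar v\ge B^p$ is known.

The law $P_x$ may depend arbitrarily on $x$, but not on the round or the history. A central moment bound $v$ gives $\bar v=2^\epsilon(B^p+v)$. Assumption 2 thus covers both the i.i.d. noise in the upper bound of Anonymous (2027) and the action-dependent channels in its lower bounds.

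The letter $C$ denotes absolute constants, $|\cdot|$ is the Euclidean norm, and $G,G'$ are independent standard Gaussian vectors.

## 4 Algorithm

Rescale so that $\bar v=1$. To avoid measurability questions, one may first round each reward without bias to an adjacent integer and halve it. This costs a constant factor and leaves countably many histories. Set

$$d=\lceil3(1\vee\gamma_T)\rceil,\qquad N=\max\{d^{1/2},d^{2-q/2}\},\qquad\Lambda=\lceil C_0\log(eT)\rceil,$$

where the absolute constant $C_0$ is large relative to all others. Then $\sqrt d\,N^{1/q}=d^{\alpha(\epsilon)}$. We assume $d\le T$, since otherwise Theorem 9 is trivial.

### 4.1 Heavy-tailed tilted phased elimination

**Lemma 3 (Finite-dimensional features).** *There is a known map $\varphi:\mathcal X\to\mathbb R^d$ with $|\varphi|\le1$ such that $|f(x)-\langle\varphi(x),\theta\rangle|\le\sqrt{3d/T}$ for all $x$, for some $\theta$ with $|\theta|\le1$.*

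**Lemma 4 (Uniform confidence bound).** *Let $\mathcal A\subseteq\mathcal X$ have at most $(3T)^d$ points, and let $\sqrt{3d/T}\le\sigma\le d^{-1/2}$. Algorithm 2 below makes at most $\Lambda^{10}N\sigma^{-q}$ queries, all in $\mathcal A$. With probability at least $3/4$, its output satisfies $\max_{\mathcal A}|\widehat f-f|\le\Lambda^6\sqrt d\,\sigma$.*

**Algorithm 1 (HT-TiltPE).** Let $\mathcal A_1$ be a $1/T$-net of $\mathcal X$ for the distance $|\varphi(x)-\varphi(x')|$, with at most $(3T)^d$ points. Let $K=\lceil8\log(eT/\delta)\rceil$. For $\ell=1,2,\dots$:

1. Set $\sigma_\ell=2^{-\ell}d^{-1/2}$, $\Delta_\ell=\Lambda^6\sqrt d\,\sigma_\ell$ and $n_\ell=K\lceil\Lambda^{10}N\sigma_\ell^{-q}\rceil$.
2. If fewer than $n_\ell$ rounds remain, play any point of $\mathcal A_\ell$ until the end.
3. Otherwise run Algorithm 2 on $(\mathcal A_\ell,\sigma_\ell)$ independently $K$ times, and let $\widehat f$ be the pointwise median.
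4. Set $\mathcal A_{\ell+1}=\{x\in\mathcal A_\ell:\widehat f(x)\ge\max_{\mathcal A_\ell}\widehat f-2\Delta_\ell\}$.

### 4.2 Tilted designs and chained estimation

Fix $\mathcal A$ and $\sigma$ as in Lemma 4.

**Clipping.** For a *tolerance* $\eta\ge\sigma$, let $[y]_\eta$ be $y$ clipped to $[-\eta^{1-q},\eta^{1-q}]$. Put $f_\eta(x)=\mathbb E_{P_x}[y]_\eta$ and $\xi_\eta=f_\eta-\langle\varphi,\theta\rangle$. The moment bound gives

$$\mathbb E_{P_x}\big|y-[y]_\eta\big|\le\eta,\qquad|\xi_\eta|\le\eta+\sigma,\qquad\mathbb E_{P_x}[y]_\eta^2\le\eta^{2-q}.\tag{1}$$

By stationarity, $\xi_\eta$ is a fixed function of the action.

**Charts and probes.** At each level of the chain we have a set $S\subseteq\mathcal A$ and a number $h$ with

$$4|S|\le e^h,\qquad\Lambda^4\sqrt d\le h\le d\Lambda.\tag{2}$$

A *signed action* is a pair $o=(s,x)\in\{\pm1\}\times S$. Let $\mu$ be the standard Gaussian measure on $\mathbb R^D$.

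**Definition 5 (Chart).** A chart of dimension $D\le d$ consists of a matrix $J\in\mathbb R^{d\times D}$, a set $Z\subseteq\mathbb R^D$ with $\mu(Z)\ge1-\Lambda^{-2}/2$, and laws $Q(\cdot\mid z)$ on signed actions. For all $z\in Z$ and all $o$, we require $\mathbb E_{Q(\cdot\mid z)}[s\varphi(x)]=Jz$ and $Q(o\mid z)\ge e^{-h}$.

**Definition 6 (Probe).** A probe $\mathcal M$ for a chart consists of an orthogonal projection $\Pi$ on $\mathbb R^D$ and a known joint law of $(\zeta,o)$, with $\zeta\sim\mu$ and $\mathbb P(o)\ge e^{-h}$ for all $o$. Its *instrument* $u(o)=\mathbb E[\zeta\mid o]$ must satisfy

$$\mathbb E[u(o)\,s\varphi(x)^\top]=\tfrac12\Pi J^\top,\qquad\mathbb E[uu^\top]\preceq\chi I,\qquad\chi:=\Lambda^2h/D.$$

Its bias at tolerance $\eta$ is $b_\eta(\mathcal M)=\mathbb E[u(o)\,s\,\xi_\eta(x)]$.

If we draw $o$ from the probe and query $x$, then

$$\mathbb E\big[u(o)\,s\,[y]_\eta\big]=\tfrac12\Pi J^\top\theta+b_\eta(\mathcal M).\tag{3}$$

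For a positive definite matrix $V$, let $\operatorname{width}(S,V)=\mathbb E\max_{x\in S}\langle V^{-1/2}\varphi(x),G\rangle$.

**Lemma 7 (Charts from Gaussian width).** *If $\operatorname{width}(S,V)>\sqrt h$, there is a chart with $J^\top V^{-1}J=\frac h{\Lambda^6D^2}I$ and $\|J\|_{\rm HS}\le\Lambda^{-2}$.*

**Debiasing.** A generic probe can have bias of order $\eta\sqrt\chi$ at tolerance $\eta$. The key lemma removes this growth in $\eta$.

**Lemma 8 (Debiased probes).** *Fix a chart and a power of two $r\ge1$ with $r^2\le h/\Lambda^6$. Using at most $\Lambda^{11}\frac Dh\max\{1,r^{4-q}\}\sigma^{-q}$ queries in expectation, one can find a random probe $\mathcal M$ with*

$$\mathbb E\operatorname{rank}\Pi\ge D/2,\qquad\mathbb E|b_{r\sigma}(\mathcal M)|^2\le5\sigma^2\chi.$$

The idea is that $b_{2\eta}$ is the gradient of the average clipping bias with respect to tilts of the design. We estimate this gradient by comparison with a probe that is already accurate at tolerance $\eta$, and then move uphill. The average bias is bounded, so its gradient must be small at most steps.

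**Algorithm 2 (Chained estimation with tilted designs).** Start with $S=\mathcal A$ and $h=d\Lambda$.

1. While $h\ge\Lambda^4\sqrt d$:
   - (a) Set $V=\sigma^2I$. Let $r$ be the largest power of two not exceeding $h/(\Lambda^4\sqrt d)$.
   - (b) While $\operatorname{width}(S,V)>\sqrt h$, take a chart from Lemma 7 and a probe from Lemma 8, and add $\frac{\Lambda^6D^2}hJ\Pi J^\top$ to $V$.
   - (c) Let $S'$ be a maximal $C_1$-separated subset of $S$ for the distance $\|\varphi(x)-\varphi(x')\|_{V^{-1}}$, where $C_1$ is a large absolute constant. Give each $x\in S$ a nearest parent $\pi(x)\in S'$.
   - (d) Estimate all increments $\langle\varphi(x)-\varphi(\pi(x)),\theta\rangle$ from fresh samples of the probes at tolerance $r\sigma$, as in (6).
   - (e) Replace $(S,h)$ by $(S',h/2)$.
2. Estimate $\langle\varphi(x),\theta\rangle$ on the remaining set with a G-optimal design at tolerance $\sigma$.
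3. Return the sum of the estimates along each chain of parents. If the budget in Lemma 4 would be exceeded, stop and return zero.

## 5 Theoretical Results

### 5.1 Cumulative regret upper bound

**Theorem 9 (Regret of HT-TiltPE).** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R_T\le C\,\bar v^{\frac1{1+\epsilon}}\,(1\vee\gamma_T)^{\alpha(\epsilon)}\,T^{\frac1{1+\epsilon}}\,\log^{12}(eT)\,\log^{\frac\epsilon{1+\epsilon}}(eT/\delta).$$

The proof is in Appendix A. At $\epsilon=1/2$, for example, the exponent of $\gamma_T$ drops from $5/6$ to $2/3$.

Stationarity is essential to the proof, because the bias that the algorithm climbs must stay fixed. The theorem does not cover martingale noise whose law reacts to the history.

### 5.2 Cumulative regret lower bound

**Theorem 10 (Lower bound).** *Fix $\epsilon\in(0,1]$. For all sufficiently large $d$, there is a finite subset $\mathcal X$ of the unit ball of $\mathbb R^d$ with the following property. For every $T\ge d^{(q+1)/2}$ and every algorithm, some instance with the linear kernel satisfies Assumptions 1 and 2 with $B=\bar v=1$ and*

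$$\mathbb P\Big(R_T\ge c_\epsilon\,d^{\frac{1+2\epsilon}{2(1+\epsilon)}}\,T^{\frac1{1+\epsilon}}\big/\sqrt{\log d}\Big)\ge\tfrac12,$$

*where $c_\epsilon>0$ depends only on $\epsilon$.*

The proof is in Appendix B.

**Corollary 11 (Optimal exponent).** *For $T\ge4^q\max\{d^2,d^{(q+1)/2}\}$, the minimax expected regret of linear bandits under Assumptions 1 and 2 with $B=\bar v=1$, maximized over action sets in $\mathbb R^d$, is $\widetilde\Theta(d^{\alpha(\epsilon)}T^{1/(1+\epsilon)})$. Theorem 9 is false for any smaller exponent of $\gamma_T$, whatever the logarithmic factors.*

*Proof.* The linear kernel has $\gamma_T\le\frac d2\log(1+T)$, so Theorem 9 with $\delta=1/T$ gives the upper bound.

Theorem 1 of Tajdini et al. (2025) gives expected regret $\Omega(d^{2/q}T^{1/p})$ in $\mathbb R^{2d}$ when $T\ge4^qd^2$. Its rewards are stationary with raw $p$-th moment at most one. Dividing its actions by $\sqrt d$ and multiplying its parameters by $\sqrt d$ puts both in the unit ball. That theorem and Theorem 10 give the lower bound. Taking $T$ polynomial in $d$ proves the last claim. ∎

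## 6 Conclusion

Under stationary heavy-tailed noise, the optimal exponent of the information gain is $\max\{1+2\epsilon,4\epsilon\}/(2(1+\epsilon))$, with a transition at $\epsilon=1/2$. This is a worst-case statement over kernels, and particular kernels can be easier. HT-TiltPE is not computationally efficient, and its logarithmic factors are not optimized. Whether the same rate can be attained in polynomial time remains open.

## References

- Anonymous (2027). Improved regret bounds for Gaussian process bandits under heavy-tailed noise. ICLR submission.
- Bartl, D., Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.
- Bubeck, S., Cesa-Bianchi, N., Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Inf. Theory* 59.
- Chen, Y., Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.
- Chowdhury, S. R., Gopalan, A. (2019). Bayesian optimization under heavy-tailed payoffs. *NeurIPS*.
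- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA* 23.
- Etesami, O., Mahloujifar, S., Mahmoody, M. (2020). Computational concentration of measure: optimal bounds, reductions, and more. *SODA*.
- Kiefer, J., Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
- Lattimore, T., Szepesvári, C., Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Maiti, A., Xu, Y., Jamieson, K. (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.
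- Rajaraman, N., Han, Y., Jiao, J., Ramchandran, K. (2024). Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Ann. Statist.* 52.
- Shao, H., Yu, X., King, I., Lyu, M. (2018). Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. *NeurIPS*.
- Srinivas, N., Krause, A., Kakade, S., Seeger, M. (2010). Gaussian process optimization in the bandit setting. *ICML*.
- Tajdini, A., Scarlett, J., Jamieson, K. (2025). Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *GAFA* 6.
- Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21.

## A Proof of the Upper Bound

We use the following standard results.

- **(F1) Sudakov's inequality** (see Pisier, 1989). An $a$-separated set $E\subset\mathbb R^d$ satisfies $a\sqrt{\log|E|}\le C\,\mathbb E\max_{v\in E}\langle v,G\rangle$.
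- **(F2) K-convexity** (Pisier, 1989, Chapter 2). If $F$ takes values in the unit ball of a normed space of dimension at most $d$, and $J_0=\mathbb E[F(G)G^\top]$, then $\mathbb E\|J_0G\|^2\le C\log^2(d+1)$.
- **(F3) Transport inequality** (Talagrand, 1996). Any $z\sim\nu$ can be coupled with $G\sim\mu$ so that $\mathbb E|z-G|^2\le2\,\mathrm{KL}(\nu\|\mu)$.
- **(F4) Noise operator** (Nelson, 1973). For $|\rho|\le1$, the operator $U_\rho F(z)=\mathbb EF(\rho z+\sqrt{1-\rho^2}\,G)$ multiplies the Hermite component of degree $j$ by $\rho^j$. It satisfies $\|U_\rho F\|_2\le\|F\|_{1+\rho^2}$, with norms taken under $\mu$.
- **(F5) Moment inequality** (Pinelis, 1994). If $\bar X$ averages $n$ i.i.d. Euclidean vectors $X$ with $|X|\le M$, then for $j\ge2$, $(\mathbb E|\bar X-\mathbb EX|^j)^{1/j}\le C(\sqrt{j\,\mathbb E|X|^2/n}+jM/n)$.
- **(F6) Median of means** (see Bubeck et al., 2013). For $t\ge1$, given $n\ge Ct$ i.i.d. copies of $Y$, this estimator has error at most $C\sqrt{t\,\mathbb EY^2/n}$ with probability at least $1-e^{-t}$.

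Our choice of $\Lambda$ ensures $\log_2h\le\Lambda/100$ under (2).

### A.1 Features and charts

**Proof of Lemma 3.** Let $\phi(x)=k(x,\cdot)$ and $\Sigma_t=\sum_{i\le t}\phi(x_i)\otimes\phi(x_i)$. Choose $x_t$ to maximize $\langle\phi(x),(I+\Sigma_{t-1})^{-1}\phi(x)\rangle$, and call the maximum $s_t\le1$. No queries are needed. The $s_t$ are nonincreasing, and

$$\sum_{t\le T}\log(1+s_t)=\log\det(I+\Sigma_T)\le2\gamma_T.$$

Hence $s_{T+1}\le4\gamma_T/T$.

Let $E$ be spanned by the eigenvectors of $\Sigma_T$ with eigenvalue above one. Then $\dim E\le2\gamma_T/\log2\le d$. The component of any $\phi(x)$ orthogonal to $E$ has squared norm at most $2s_{T+1}\le3d/T$. Take $\varphi(x)$ and $\theta$ to be the projections of $\phi(x)$ and $f$ onto $E$. ∎

**Proof of Lemma 7.** Norm the span of $\varphi(S)$ so that its unit ball is $\mathcal K=\operatorname{conv}(\pm\varphi(S))$. Let $F(G)$ be the feature vector attaining the maximum in the definition of the width, and put $J_0=\mathbb E[F(G)G^\top]$. Bessel's inequality gives $\|J_0\|_{\rm HS}\le1$.

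The singular values $s_1\ge s_2\ge\cdots$ of $V^{-1/2}J_0$ sum to at least its trace, which exceeds $\sqrt h$. Since $\sum_{i\le d}1/i\le\Lambda$, some $D\le d$ has $s_D\ge\sqrt h/(\Lambda D)$. Let $R$ have the columns $\frac{\sqrt h}{\Lambda Ds_i}w_i$ for $i\le D$, where the $w_i$ are the right singular vectors. Then $R$ is a contraction, and $J=\Lambda^{-2}J_0R$ satisfies both stated matrix conditions.

Adding an independent centered Gaussian vector to $Rz$, where $z\sim\mu$, makes it standard. Jensen's inequality and (F2) therefore give $\mathbb E\|J_0Rz\|_{\mathcal K}^2\le C\log^2(d+1)$. By Markov's inequality, $Z=\{z:2Jz\in\mathcal K\}$ has measure at least $1-\Lambda^{-2}/2$.

For $z\in Z$, write $2Jz$ as a convex combination of the vectors $s\varphi(x)$. Let $Q(\cdot\mid z)$ be the equal mixture of these weights and the uniform law on signed actions. Its mean is $Jz$, and each of its masses is at least $1/(4|S|)\ge e^{-h}$. ∎

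### A.2 Probes from high-entropy distributions

Fix a chart. If $G$ is standard Gaussian and $\mathbb P(o)\ge e^{-h}$, Jensen's inequality gives $\langle v,\mathbb E[G\mid o]\rangle\le h+|v|^2/2$ for all $v$. Thus $|\mathbb E[G\mid o]|^2\le2h$. Together with (1) and Cauchy–Schwarz, this shows that every probe satisfies

$$|u(o)|^2\le2h,\qquad|b_\eta(\mathcal M)|\le(\eta+\sigma)\min\{1,\sqrt\chi\}.\tag{4}$$

A probe can be *restricted* to any projection $\Pi'\preceq\Pi$ by replacing $\zeta$ with $\Pi'\zeta+(I-\Pi')G'$. Its bias becomes $\Pi'b_\eta(\mathcal M)$.

**Lemma 12 (Probe construction).** *Let $\nu$ be a law on $Z$ and $\Pi_0$ a projection. There is a Markov chain $\zeta\to z\to o$, with $z\sim\nu$ and $o\sim Q(\cdot\mid z)$, such that $(\zeta,o)$ is a probe with $\Pi\preceq\Pi_0$ and*

$$\operatorname{rank}\Pi\ge\operatorname{rank}\Pi_0-8\,\mathrm{KL}(\nu\|\mu)-2D\Lambda^{-2}.$$

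*Proof.* Couple $G$ and $z$ by (F3), draw $o$ from $Q(\cdot\mid z)$, and put $H=\mathbb E[Gz^\top]$. Bessel's inequality gives $\|H-I\|_{\rm HS}^2\le2\,\mathrm{KL}(\nu\|\mu)$. So at most $8\,\mathrm{KL}(\nu\|\mu)$ singular values of $H$ are below $1/2$. Let $\Pi_1$ project onto the other right singular vectors. There is a contraction $A$ with $AH=\frac12\Pi_1$.

The vector $u_0=\mathbb E[AG\mid o]$ has squared norm at most $2h$. Hence $\mathbb E[u_0u_0^\top]$ has at most $2h/\chi=2D\Lambda^{-2}$ eigenvalues above $\chi$. Let $\Pi_2$ project onto its other eigenvectors.

Let $\Pi$ project onto the intersection of the ranges of $\Pi_0,\Pi_1,\Pi_2$, and set

$$\zeta=\Pi AG+(I-\Pi AA^\top\Pi)^{1/2}G'.$$

Then $\zeta\sim\mu$ and $u=\Pi u_0$, so $\mathbb E[uu^\top]\preceq\chi I$. Finally, $\mathbb E[u\,s\varphi(x)^\top]=\mathbb E[\zeta z^\top]J^\top=\frac12\Pi J^\top$. ∎

### A.3 Random tilts

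**Lemma 13 (Random tilt).** *Let $\mathcal M,\mathcal M'$ be probes with the same projection. Let $\eta=r\sigma$, where $r\ge1$ and $r^2\le h/\Lambda^6$. Put*

$$w=b_{2\eta}(\mathcal M')-b_\eta(\mathcal M),\qquad\lambda=\frac r{\sigma h}.$$

*Using at most $\Lambda^{10}r^{4-q}\sigma^{-q}/h$ queries in expectation, one can construct a random probability density $L$ with respect to $\mu$ such that*

$$\mathbb E\log\|L\|_\infty\le\Lambda^{-2},\qquad\big\|\mathbb EL-1-\lambda\langle\cdot,w\rangle\big\|_1\le2^{1-\Lambda}.$$

*Proof.* **Proof outline.** We split $w$ into a remainder and dyadic increments. The remainder is cheap to estimate, so a linear density suffices. The increments are expensive, so each is handled by a nonlinear density built from a single action. We then select one piece at random.

**Decomposition.** Let $r_*$ be the smallest number $2^ir$, $i\ge0$, with $rr_*\ge\sqrt h/\Lambda^6$, and put $\eta_*=r_*\sigma$. If $r_*>r$, then $rr_*\le2\sqrt h/\Lambda^6$. In all cases, $rr_*\le2h/\Lambda^6$ and $\eta_*\le1$.

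By telescoping, $w$ is the sum of the remainder $w_*=b_{2\eta_*}(\mathcal M')-b_{\eta_*}(\mathcal M)$ and at most $\Lambda/100$ increments

$$\bar w=\pm\,\mathbb E\big[u(o)\,s\,(f_{\bar\eta}-f_{2\bar\eta})(x)\big],\qquad\bar\eta=\bar r\sigma,\quad r\le\bar r\le r_*.$$

Each expectation is under one of the two probes. Increments occur only if $r_*>r$.

**The remainder.** Sample each probe once and form

$$X=u'(o')\,s'[y']_{2\eta_*}-u(o)\,s\,[y]_{\eta_*}.$$

The terms involving $\theta$ in (3) cancel, so $\mathbb EX=w_*$. By (1) and (4),

$$|w_*|\le5\eta_*,\qquad\mathbb E|X|^2\le8h\eta_*^{2-q},\qquad|X|\le3\sqrt h\,\eta_*^{1-q}.$$

Let $\beta=\Lambda^6rr_*/\sqrt h\ge1$. Let $g$ be $\lambda\Lambda^3$ times the average of $n=\lceil\beta^2\eta_*^{-q}\rceil$ copies of $X$. We have $|\mathbb Eg|\le10\Lambda^{-3}$ and $\lambda\Lambda^3\sqrt h\,\eta_*=\beta\Lambda^{-3}$. Thus (F5) gives $(\mathbb E|g|^{2\Lambda})^{1/(2\Lambda)}\le C\Lambda^{-2}$.

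Write $\operatorname{clip}$ for clipping to $[-1,1]$. By symmetry, $L_*=1+\operatorname{clip}\langle\cdot,g\rangle$ is a density, and it is bounded by 2. Since $|t-\operatorname{clip}t|\le t^{2\Lambda}$,

$$\big\|\mathbb EL_*-1-\lambda\Lambda^3\langle\cdot,w_*\rangle\big\|_1\le(2\Lambda)^\Lambda\,\mathbb E|g|^{2\Lambda}\le2^{-\Lambda}.$$

We select this piece with probability $\Lambda^{-3}$. Its expected cost is $2n\Lambda^{-3}\le4\Lambda^9r^{4-q}\sigma^{-q}/h$, because $r_*\ge r$ and $q\ge2$.

**A bounded estimate for an increment.** Draw $o=(s,x)$ from the relevant probe and query $x$ exactly $\lceil\Lambda\bar\eta^{-q}\rceil$ times. Let $\bar Y$ be the average of $[y]_{\bar\eta}-[y]_{2\bar\eta}$. Each summand has mean at most $2\bar\eta$ in absolute value, second moment at most $\bar\eta^{2-q}$, and absolute value at most $\bar\eta^{1-q}$. Bernstein's inequality gives

$$\mathbb P\big(|\bar Y-\mathbb E[\bar Y\mid o]|>t\bar\eta\;\big|\;o\big)\le2e^{-\Lambda t/2}\qquad(t\ge4).$$

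Set $\omega=\operatorname{clip}(\pm s\bar Y/(6\bar\eta))$, with the sign of the increment. Integrating the tail bound shows that clipping changes its conditional mean by at most $e^{-\Lambda}$. Therefore

$$\big|\mathbb E[u(o)\omega]-\bar w/(6\bar\eta)\big|\le e^{-\Lambda}.\tag{5}$$

**A density for an increment.** A polynomial $P$ of degree at most $\Lambda$ satisfies $|P'(0)|\le2\Lambda\max_{[-1/2,1/2]}|P|$, by Bernstein's polynomial inequality. Hahn–Banach then gives a signed measure $\tau$ on $[-1/2,1/2]$, of total variation one, and a number $c\ge1/(2\Lambda)$, such that $\int P\,d\tau=cP'(0)$ for all these $P$.

Let $k_o$ be the density of $\zeta$ given $o$ with respect to $\mu$, so that $0\le k_o\le e^h$. Put $\kappa=1/(\Lambda^5r\bar r)$ and

$$L^0=\int U_{\kappa\rho}k_o\;d|\tau|(\rho)+\omega\int U_{\kappa\rho}k_o\;d\tau(\rho).$$

This is nonnegative because $|\omega|\le1$. It integrates to one because $\int d\tau=0$.

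Averaging over $o$ and the rewards gives $\mathbb Ek_o=1$. The function $\Omega=\mathbb E[\omega k_o]$ is bounded by one, and its linear Hermite component is $\langle\cdot,\mathbb E[u\omega]\rangle$. The operator $\int U_{\kappa\rho}\,d\tau$ multiplies degree one by $\kappa c$ and annihilates all other degrees up to $\Lambda$. It multiplies higher degrees by at most $2^{-\Lambda}$. Hence

$$\big\|\mathbb EL^0-1-\kappa c\langle\cdot,\mathbb E[u\omega]\rangle\big\|_2\le2^{-\Lambda}.$$

By (F4), $\|L^0\|_2\le2\|k_o\|_{1+\kappa^2}\le2e^{\kappa^2h}$. Put $M=e^{2\kappa^2h+\Lambda}$. Then

$$\int(L^0-M)_+\,d\mu\le\frac{\|L^0\|_2^2}{4M}\le e^{-\Lambda}.$$

So $\bar L=\min\{L^0,M\}+\int(L^0-M)_+\,d\mu$ is a density within $2e^{-\Lambda}$ of $L^0$ in $L^1(\mu)$. Using (5),

$$\log\|\bar L\|_\infty\le2\kappa^2h+2\Lambda,\qquad\Big\|\mathbb E\bar L-1-\frac{\kappa c}{6\bar\eta}\langle\cdot,\bar w\rangle\Big\|_1\le2^{1-\Lambda}.$$

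We select this piece with probability

$$\frac{6\lambda\bar\eta}{\kappa c}\le\frac{12\Lambda^6(r\bar r)^2}h\le48\Lambda^{-6}.$$

It contributes at most $24\Lambda^{-4}+96\Lambda^{-5}$ to $\mathbb E\log\|L\|_\infty$. Its expected cost is at most $24\Lambda^7r^{4-q}\sigma^{-q}/h$.

**Combining the pieces.** The selection probabilities sum to less than one. With the remaining probability, set $L=1$. Only the selected piece makes queries. The linear terms sum to $\lambda\langle\cdot,w\rangle$, and summing the other bounds proves the lemma. ∎

### A.4 Debiasing

**Proof of Lemma 8.** Let $\nu_0$ be $\mu$ conditioned on $Z$, so that $\log\|d\nu_0/d\mu\|_\infty\le\Lambda^{-2}$. Lemma 12 with $(\nu_0,I)$ gives an initial probe. It has rank at least $D-10D\Lambda^{-2}$, and $|b_\sigma|^2\le4\sigma^2\chi$ by (4). We double the tolerance $\log_2r$ times.

**One doubling.** Condition on the current probe $\mathcal M$, with projection $\Pi$ and bias $b=b_\eta(\mathcal M)$. Starting from $\nu_0$, do the following for $t=0,\dots,D-1$.

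1. Apply Lemma 12 to $(\nu_t,\Pi)$. This gives a coupling $(\zeta,z)$ and a probe $\mathcal M_t$ with projection $\Pi_t$.
2. Apply Lemma 13 to the restriction of $\mathcal M$ to $\Pi_t$, with $\mathcal M'=\mathcal M_t$. This gives a density $L_t$.
3. Set $\nu_{t+1}(dz)=\mathbb E[L_t(\zeta)\mid z]\,\nu_t(dz)$, where the expectation uses the coupling and holds $L_t$ fixed.

Each $\nu_{t+1}$ is a probability law on $Z$, since $\zeta\sim\mu$. Return $\mathcal M_t$ for a uniformly random $t$.

**Rank.** Step 3 multiplies the density by at most $\|L_t\|_\infty$. Thus $\mathbb E\,\mathrm{KL}(\nu_t\|\mu)\le(t+1)\Lambda^{-2}\le D\Lambda^{-2}$. By Lemma 12, one doubling loses at most $10D\Lambda^{-2}$ in expected rank.

**Bias.** Define $\Xi(z)=\mathbb E_{Q(\cdot\mid z)}[s\,\xi_{2\eta}(x)]$. By stationarity, this function does not depend on $t$ or on the history. It satisfies $|\Xi|\le3\eta$. Under the coupling at step $t$,

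$$b_t:=b_{2\eta}(\mathcal M_t)=\mathbb E[\zeta\,\Xi(z)],\qquad\int\Xi\,d\nu_{t+1}=\mathbb E[L_t(\zeta)\,\Xi(z)].$$

Lemma 13 applies with $w=b_t-\Pi_tb$ and $\lambda=\eta/(\sigma^2h)$. Conditionally on the past, the expected increase of $\int\Xi\,d\nu_t$ is therefore at least

$$\lambda\langle b_t,b_t-\Pi_tb\rangle-6\eta2^{-\Lambda}\;\ge\;\frac\lambda2\big(|b_t|^2-|b|^2\big)-\frac\eta D.$$

The total increase over $D$ steps is at most $6\eta$. Summing gives

$$\frac1D\sum_{t<D}\mathbb E|b_t|^2\le|b|^2+\frac{14\eta}{\lambda D}=|b|^2+14\sigma^2\chi\Lambda^{-2}.$$

**All doublings.** There are at most $\Lambda/100$ doublings. The final expected rank is at least $D/2$, and the final expected squared bias is at most $5\sigma^2\chi$. Each doubling calls Lemma 13 exactly $D$ times, which gives the query bound. ∎

### A.5 Chained estimation

**Proof of Lemma 4.** We first analyze one level, conditionally on earlier levels and without the query cap. Assume (2), which holds initially whenever the loop is entered. Then $r^2\le h^2/(\Lambda^8d)\le h/\Lambda^6$ and $r\le\sqrt d$, so Lemma 8 applies.

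**Termination of the design.** Index the updates in step 1(b) by $i$. Write

$$a_i=\frac{\Lambda^6D_i^2}h,\qquad b_i=b_{r\sigma}(\mathcal M_i),\qquad W=\sum_iD_i,\qquad\mathcal B=\sum_ia_i|b_i|^2.$$

By Lemma 7, update $i$ multiplies $\det V$ by $2^{\operatorname{rank}\Pi_i}$. It increases $\operatorname{tr}V$ by at most $\Lambda^2d^2\operatorname{rank}\Pi_i$. Suppose the ranks so far sum to $\varrho d$. The AM–GM inequality and $d,\sigma^{-2}\le T$ give $2^\varrho\le1+\varrho\Lambda^2T^3$. This forces $\varrho\le\Lambda$.

Lemma 8 holds conditionally on the past at every update, and $a_i\chi_i=\Lambda^8D_i$. Hence the loop ends almost surely, with

$$\mathbb EW\le2d\Lambda,\qquad\mathbb E\mathcal B\le10\Lambda^9d\sigma^2.$$

When it ends, (F1) gives $\log|S'|\le h/4$ if $C_1$ is large enough. So $4|S'|\le e^{h/2}$, as required at the next level.

**Increments.** Let $v=\varphi(x')-\varphi(\pi(x'))$ for some $x'\in S$, so that $\|v\|_{V^{-1}}\le C_1$. Put $v_i=\Pi_iJ_i^\top V^{-1}v$. Then $\sum_ia_i|v_i|^2\le C_1^2$. Draw $i$ with probability $D_i/W$, draw $o=(s,x)$ from $\mathcal M_i$, query $x$, and form

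$$Y=\frac{2Wa_i}{D_i}\,\langle v_i,u_i(o)\rangle\,s\,[y]_{r\sigma}.\tag{6}$$

If $W=0$, take $Y=0$. By (3) and $\sum_ia_iJ_i\Pi_iJ_i^\top=V-\sigma^2I$,

$$\mathbb EY=\langle v,\theta\rangle-\sigma^2v^\top V^{-1}\theta+2\sum_ia_i\langle v_i,b_i\rangle.$$

The last two terms total at most $C_1(\sigma+2\sqrt{\mathcal B})$ in absolute value. By (1) and Definition 6,

$$\mathbb EY^2\le4W(r\sigma)^{2-q}\sum_i\frac{a_i^2\chi_i}{D_i}|v_i|^2\le4C_1^2\Lambda^8W(r\sigma)^{2-q}.$$

Use the same $\lceil Chr^{2-q}\sigma^{-q}\rceil$ fresh samples for all increments. This number is at least $Ch$ because $r\sigma\le1$. Apply (F6) with $t=2h$. With probability at least $1-e^{-h}$, every increment has error at most

$$C\big(\sigma+\sqrt{\mathcal B}+\Lambda^4\sigma\sqrt W\big).\tag{7}$$

The expectation of (7) is at most $C\Lambda^{9/2}\sigma\sqrt d$.

**Cost of a level.** Since $1\le r\le\sqrt d$, we have $\max\{1,r^{3-q}\}\le N/\sqrt d$. Also $\Lambda^4\sqrt d\le h/r\le2\Lambda^4\sqrt d$. The expected number of queries is therefore at most

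$$\Big(2\Lambda^{12}\frac dh\max\{1,r^{4-q}\}+Chr^{2-q}\Big)\sigma^{-q}\le C\Lambda^8N\sigma^{-q}.$$

**The remaining set.** After the loop, $\log|S|\le h_0:=\Lambda^4\sqrt d$. Kiefer & Wolfowitz (1960) give a design on $S$ whose second-moment matrix $A$ satisfies $\varphi(x')^\top A^+\varphi(x')\le d$ for all $x'\in S$. Draw $x$ from this design. The statistic $\varphi(x')^\top A^+\varphi(x)[y]_\sigma$ estimates $\langle\varphi(x'),\theta\rangle$ with bias at most $2\sigma\sqrt d$ and second moment at most $d\sigma^{2-q}$. By (F6), $Ch_0\sigma^{-q}$ samples give error $C\sigma\sqrt d$ on all of $S$, with probability at least $1-e^{-h_0}$.

**Summation.** There are at most $\Lambda$ levels. The median-of-means events fail with total probability at most $1/16$. By Markov's inequality, the bounds (7) sum to at most $C\Lambda^{11/2}\sigma\sqrt d$, except with probability $1/16$. The expected total cost is at most $C\Lambda^9N\sigma^{-q}$, so the cap is reached with probability at most $1/8$. Adding the error on the remaining set and the approximation error $\sigma$ proves the lemma. ∎

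### A.6 Elimination and regret

**Proof of Theorem 9.** A phase that runs Algorithm 2 has $T\ge3N\sigma_\ell^{-q}$. Since $N\ge d^{2-q/2}$,

$$\frac{3d}T\le\frac{d\sigma_\ell^q}N\le(\sqrt d\,\sigma_\ell)^{q-2}\sigma_\ell^2\le\sigma_\ell^2.$$

So Lemma 4 applies. By Hoeffding's inequality, the median has uniform error at most $\Delta_\ell$, except with probability $e^{-K/8}\le\delta/T$.

Suppose no phase fails. Then the best point of $\mathcal A_1$ is never eliminated, and every query in phase $\ell$ is within $8\Delta_\ell$ of its value. This also holds in the first phase, where gaps are at most 2. Phase $\ell$ lasts $m_\ell\le\min\{n_\ell,T\}$ rounds, so

$$m_\ell\Delta_\ell\le T^{1/p}n_\ell^{1/q}\Delta_\ell\le\Lambda^6\sqrt d\,(2K\Lambda^{10}N)^{1/q}\,T^{1/p}.$$

There are at most $\Lambda$ phases, and $q\ge2$. Their total regret against $\mathcal A_1$ is thus at most $C\Lambda^{12}K^{1/q}d^{\alpha(\epsilon)}T^{1/p}$.

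By Lemma 3, restricting to $\mathcal A_1$ costs at most $1+2\sqrt{3dT}$. This is absorbed because $\alpha(\epsilon)\ge1/2$ and $1/p\ge1/2$. Undoing the rescaling completes the proof. ∎

## B Proof of the Lower Bound

We plant the best action in a random set of size $e^{\sqrt d}$. We show that $c\sqrt d$ exact measurements cannot find even a slightly unusual action. A spike channel then limits the learner to that many measurements. Throughout, $d$ is large in terms of $\epsilon$, and

$$M=\lceil e^{\sqrt d}\rceil,\qquad m=\lfloor\sqrt d/20\rfloor.$$

Let $\psi_v$ be the density of $N(0,vI_m)$.

### B.1 The action set

**Lemma 14 (Random action set).** *There are $g_1,\dots,g_M\in\mathbb R^d$ such that, with $a_i=g_i/(2\sqrt d)$:*

1. *$d/2\le|g_i|^2\le2d$ for all $i$.*
2. *If $|v|\le d^{1/4}$, fewer than $d$ indices have $|\langle a_i,v\rangle|>2$.*
3. *If $U\in\mathbb R^{m\times d}$ has orthonormal rows and $|z|^2\le8m$, then $\frac1M\sum_i\psi_1(z-Ug_i)\ge(1-e^{-m})\psi_2(z)$.*

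*Proof.* Draw independent standard Gaussian vectors. Property 1 fails with probability at most $2Me^{-cd}$, for an absolute $c>0$.

A $d\times d$ Gaussian matrix has operator norm above $2\sqrt d+t$ with probability at most $e^{-t^2/2}$. Take $t=2d^{3/4}$ and a union bound over at most $M^d$ subsets. With probability tending to one, any $d$ of the $a_i$ satisfy $\sum_i\langle a_i,v\rangle^2\le4\sqrt d\,|v|^2$ for all $v$. This gives property 2.

For fixed $(U,z)$, the ratios $\psi_1(z-Ug_i)/\psi_2(z)$ are independent, have mean one, and lie in $[0,e^{3m}]$. By Hoeffding's inequality, their average is below $1-e^{-m}/2$ with probability at most

$$\exp(-Me^{-8m}/2)\le\exp(-e^{\sqrt d/2}/2).$$

Given property 1, the average is $Cde^{3m}$-Lipschitz in $(U,z)$. A union bound over an $e^{-5m}$-net, which has $e^{O(d^2)}$ points, gives property 3. ∎

Let $\mathcal X=\{a_1,\dots,a_M\}$ and $\vartheta=g_I+G$, where $I$ is uniform and independent of $G$. Set $t_0=\sqrt{2(q+2)\log d}$ and $\beta=2+2t_0$.

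### B.2 Adaptive measurements

**Lemma 15 (Few measurements find no large value).** *Suppose a procedure adaptively chooses at most $m$ actions $a\in\mathcal X$ and observes each $\langle a,\vartheta\rangle$ exactly. With probability at least $1-d^{-q}$, all observed values lie in $[-\beta,\beta]$.*

*Proof.* **Change of measure.** Fix the procedure's randomness. By Gram–Schmidt and padding, we may assume that it observes $z_j=\langle u_j,\vartheta\rangle$ for adaptively chosen orthonormal vectors $u_1,\dots,u_m$ whose span contains the chosen actions. Put $v_j=\sum_{l\le j}z_lu_l$. Each observed value equals $\langle a,v_m\rangle$.

The vector $z$ has density $\frac1M\sum_i\psi_1(z-U(z)g_i)$, where $U(z)$ has the rows $u_j$. Define the event

$$\mathcal G=\Big\{|z|^2\le8m,\ \max_i|\langle a_i,v_m\rangle|\le\beta\Big\}.$$

Property 3 gives $\mathbb P(\mathcal G)\ge\mathbb P_0(\mathcal G)-e^{-m}$, where the $z_j$ are independent $N(0,2)$ variables under $\mathbb P_0$.

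**A union bound over few actions.** Work under $\mathbb P_0$. Let $\tau_i$ be the first $j$ with $|v_j|\le d^{1/4}$ and $|\langle a_i,v_j\rangle|>2$. By property 2, at most $md$ of these times are finite on any path.

After $\tau_i$, the process $\langle a_i,v_j\rangle$ has conditionally centered Gaussian increments with total variance at most $2|a_i|^2\le1$. It therefore moves by more than $t_0$ with conditional probability at most $2e^{-t_0^2/2}$. Since $\sum_i\mathbb P_0(\tau_i<\infty)\le md$, this happens for some $i$ with probability at most $2md\,e^{-t_0^2/2}$.

Every jump is at most $\max_j|z_j|/\sqrt2$, which exceeds $t_0$ with probability at most $2me^{-t_0^2/2}$. Also, $|z|^2\le8m\le\sqrt d$ except with probability $e^{-m/2}$. Outside these three exceptional events, $\mathcal G$ holds. Hence

$$\mathbb P(\mathcal G^c)\le4md\cdot d^{-q-2}+2e^{-m/2}\le d^{-q}.\qquad∎$$

### B.3 The channel and the regret bound

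**Proof of Theorem 10.** Set $\eta=(m/(8T))^{1/q}\le d^{-1/2}$, $\sigma=\eta/\beta$ and $f(x)=\sigma\langle x,\vartheta\rangle$. The event

$$\mathcal E=\Big\{|\vartheta|\le3\sqrt d,\ \max_i\langle a_i,\vartheta\rangle\ge\sqrt d/5\Big\}$$

has probability tending to one, because $\langle a_I,g_I\rangle\ge\sqrt d/4$. On $\mathcal E$, the RKHS norm of $f$ is at most $3\sigma\sqrt d\le1$.

**The channel.** Let $\eta_x=\max\{\eta,|f(x)|\}$. The reward is zero with probability $1-\eta_x^q$. Otherwise it is a *spike* $\pm\eta_x^{1-q}$, whose sign has mean $f(x)/\eta_x$. On $\mathcal E$, this is a stationary channel with mean $f(x)$ and $p$-th moment one.

**A surrogate channel.** The surrogate uses $\eta$ in place of $\eta_x$ and clips $f(x)$ to $[-\eta,\eta]$. Its spike times are independent of $\vartheta$. By Markov's inequality, it produces fewer than $m$ spikes with probability at least $7/8$.

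In the surrogate run, let $E_t$ be the event that fewer than $m$ spikes precede round $t$ and $|f(x_t)|>\eta$. Fix the random seeds of the learner and the channel. Then $x_t$ is determined by the values $\langle x_s,\vartheta\rangle$ at earlier spike times. Treating $x_t$ as one further measurement, Lemma 15 gives $\mathbb P(E_t)\le d^{-q}$.

**Coupling.** Drive both runs with the same seeds. In round $t$, let an independent uniform variable $W_t$ decide whether there is a spike. Suppose $\mathcal E$ holds and the surrogate has fewer than $m$ spikes. The runs can first differ at round $t$ only if $E_t$ holds and $W_t\le(3\sigma\sqrt d)^q$. Since $W_t$ is independent of $E_t$, the total probability of this is at most

$$Td^{-q}(3\sigma\sqrt d)^q\le m\,d^{-q/2}\le d^{-1/2}.$$

**Regret.** By Markov's inequality, at most $T/2$ of the events $E_t$ occur, except with probability $2d^{-q}$. So, with probability at least $1/2$, the event $\mathcal E$ holds and the true run has

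$$R_T\ge\frac T2\,\sigma\Big(\frac{\sqrt d}5-\beta\Big)\ge\frac{T\sigma\sqrt d}{20}\ge\frac{c_\epsilon\,d^{\frac12+\frac1{2q}}\,T^{1/p}}{\sqrt{\log d}}.$$

Some fixed $\vartheta\in\mathcal E$ attains this bound with conditional probability at least $1/2$. Finally, $\frac12+\frac1{2q}=\frac{1+2\epsilon}{2(1+\epsilon)}$. ∎
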